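# Learning Value-Consistent Models Without Transitions: A Computational Threshold at Distribution Shift $H^{-1/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based offline reinforcement learning (RL) often trains a dynamics model to reproduce values. VIPO (Chen et al., 2025) does so with a surrogate gradient that has been justified only by intuition. In this paper, we determine when value feedback suffices by itself. The learner receives states labelled with noisy values of the behavior policy and sees no transitions. We assume that the model class contains the environment, and that the density of the labelled states relative to the behavior occupancy lies in $[1-\eta,1+\eta]$. Let $H$ be the effective horizon.

For $\eta\le 1/(2\sqrt H)$, the surrogate gradient finds a value-consistent model at a polynomial rate, from any initialization, in every bounded convex class with an affine parameterization. This holds although the inconsistency loss can have spurious local minima. For arbitrary classes, value prediction reduces efficiently to agnostic learning of a single step.

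No algorithm can improve the order $H^{-1/2}$. For context-dependent mixtures of black-box simulators and $\eta\le1/3$, polynomial cost is achievable if and only if $\eta=O(H^{-1/2})$. Above the threshold we prove upper and lower bounds that are both exponential in $\eta^2H$. Under a standard cryptographic assumption, explicit model classes admit no polynomial-time learner at $\eta=H^{-1/2+a}$, for any fixed rational $a\in(0,1/2)$.

## 1 Introduction

Offline RL seeks good decisions from a fixed dataset. Model-based methods first fit a simulator of the environment and then plan in it. Because the simulator is used to predict long-run reward, many methods train it to reproduce values as well as, or instead of, next states (Farahmand, 2018; Schrittwieser et al., 2020; Grimm et al., 2021).

VIPO (Chen et al., 2025) adds to the likelihood a penalty on the inconsistency between two estimates of the behavior value, one from the data and one from the model. Its authors derive the exact gradient of this penalty, but train with a cheaper surrogate that differentiates one step and evaluates it at dataset states. They report more accurate models. Their error bound concerns a global minimizer and draws all of its strength from the likelihood. It leaves open what the value term can teach a model, and whether the surrogate can extract it.

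To isolate that term, we remove the transitions from the data. Each example is a state and a noisy label for its value. Such data also arise directly, whenever each unit contributes one snapshot and one eventual outcome. The learner must then fit a hidden process of about $H$ steps from its inputs and outputs. Problems of this kind are cryptographically hard for general input distributions (Kearns & Valiant, 1994; Joshi et al., 2025).

In this paper, we show that for realizable classes the difficulty is governed by $\eta^2H$. Here $\eta$ is the largest relative deviation of the state distribution from the behavior occupancy.

First, when $\eta^2H\le 1/4$, value feedback is enough. On bounded convex affine classes, the surrogate converges globally at a rate that does not depend on the number of states (Theorem 4.5). The exact gradient can stall on the same data (Proposition 4.1). For an arbitrary class, an agnostic learner for one step yields a predictor of long-run values (Theorem 4.7).

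Second, the surrogate tolerates as much shift as any efficient method, up to a constant factor. For context-dependent mixtures of black-box simulators and $\eta\le1/3$, we give an algorithm whose cost is exponential only in $\eta^2H$ (Theorem 5.1). We prove unconditionally that this dependence is necessary, for $\pm1$ outcome labels and accuracy of order $\eta$ (Theorem 5.2). If weak pseudorandom functions exist in $\mathsf{NC}^1$, the exponent $1/2$ is also optimal for the running time on explicit classes (Theorem 5.4).

Coverage, the usual assumption of offline RL, therefore does not make value feedback computationally usable. The problem can be intractable even when the density ratio tends to one uniformly.

## 2 Related Work

**Value-aware model learning.** Value-aware and policy-aware losses have guarantees when transitions are observed (Farahmand, 2018; Ayoub et al., 2020; Dann et al., 2026). Grimm et al. (2021) study models that agree on value functions, and Gehring et al. (2021) analyze gradient descent through a linear model. The closest work is that of Letcher et al. (2026), who extract a model from action values and prove convergence in the tabular case. Their update evaluates the given value function at successors generated by the model. Our learner cannot do this, since it has one noisy label at each data state and none elsewhere.

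**Learning from outcomes.** Joshi et al. (2025) prove that end-to-end learning of an iterated generator can be hard when one-step learning is easy. Doron-Arad et al. (2026) treat stochastic generators. Ran-Milo et al. (2026) show that short instances make a graph traversal task learnable from outcomes. Barzilai et al. (2026) and Rajaraman et al. (2026) study outcome rewards and curricula for compositional problems. Jia et al. (2025) show that, under coverage, outcome supervision is statistically about as good as process supervision when trajectories are visible. We know of no earlier result that locates a computational threshold in the density ratio.

**Origins of the tools.** The convergence of an update that ignores part of the gradient is classical in system identification, under a positive-real condition (Ljung, 1977). The same mechanism drives GLM-tron (Kakade et al., 2011; Juditsky & Nemirovski, 2019), and the surrogate is a form of Jacobian-free backpropagation (Fung et al., 2022). Here positivity comes from the on-policy contraction of Tsitsiklis & Van Roy (1997). The layered learner of Theorem 4.7 resembles policy search by dynamic programming (Bagnell et al., 2003). Foster et al. (2022) use the data distribution to conceal a signal in a statistical lower bound. The main new ingredient of our lower bound is a chain of secret computations in which a small tilt lets the later ones conceal the current one.

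## 3 Preliminaries

### 3.1 Offline Reinforcement Learning

We fix the behavior policy and work with the Markov chain it induces. A state $s$ of this chain may be a state-action pair. A *model* is a kernel $P(r,s'\mid s)$ with rewards in $[-1,1]$, and $Pf(s)$ denotes $\mathbb E_P[f(s')\mid s]$. For a discount $\gamma\in(0,1)$, put $H=1/(1-\gamma)$. The normalized Bellman operator is
$$\mathcal T_Pf(s)=\mathbb E_{(r,s')\sim P(\cdot\mid s)}\big[(1-\gamma)r+\gamma f(s')\big].$$
Its fixed point $V_P$ takes values in $[-1,1]$. The environment is $P^\star$, with operator $\mathcal T^\star$ and value $V^\star$.

A *rollout* from $s$ runs $P$, stops after each step with probability $1-\gamma$, and returns the last reward. This *outcome* has mean $V_P(s)$ and takes $H$ steps in expectation.

Let $\nu$ be the discounted occupancy of $P^\star$ from an initial distribution $\rho_0$. Since $\nu=(1-\gamma)\rho_0+\gamma\nu P^\star$,
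$$\gamma\,\nu P^\star\le\nu. \tag{1}$$
Norms and inner products of functions are taken in $L^2(\nu)$.

### 3.2 Model Learning from Values

The data are i.i.d. pairs $(s,G)$ with $s\sim q$ and $G\in[-1,1]$. Write $\bar G(s)=\mathbb E[G\mid s]$, and let $\zeta=\|\bar G-V^\star\|$ be the label bias. Outcomes of true rollouts have $\zeta=0$. Labels from a separately fitted value network may have $\zeta>0$. Our algorithms know neither $q$ nor $\nu$.

### 3.3 General Function Approximation

**Affine classes.** Here $\mathcal P=\{P_\theta:\theta\in\Theta\}$, where $\Theta$ is a closed convex subset of a Hilbert space with diameter at most $B$. For each bounded $f$ there is a vector $\psi_f(s)$ such that
$$\mathcal T_\theta f(s)-\mathcal T_{\theta'}f(s)=\langle\theta-\theta',\psi_f(s)\rangle. \tag{2}$$
Given $\theta$ and $s$, we can draw an unbiased estimate $\hat\psi$ of $\psi_{V_\theta}(s)$ with $\|\hat\psi\|\le R$.

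**Switching classes.** We are given samplers for $d\ge2$ base kernels and a context map $c$ from states to $[m]$. The class consists of the mixtures
$$P_\theta(\cdot\mid s)=\sum_{i=1}^d\theta_{c(s),i}\,P_i(\cdot\mid s),$$
where $\theta$ ranges over a product of $m$ simplices. This class is affine with $B=\sqrt{2m}$ and $R=d$. To obtain $\hat\psi$, draw $i$ uniformly, draw $(r,s')\sim P_i(\cdot\mid s)$, and let $Y$ be the outcome of a $P_\theta$-rollout from $s'$. Put $d\,((1-\gamma)r+\gamma Y)$ in coordinate $(c(s),i)$ and zero elsewhere.

Switching classes include Turing machines with an unknown transition table. States are configurations, the context is the control state with the scanned symbol, and the base kernels are the possible instructions.

**Classes with a one-step learner.** Let $\mathcal P$ be arbitrary. A *one-step learner* has sample access to a distribution of pairs $(s,z)$ with $|z|\le2$, and to unbiased $[-1,1]$-valued estimates of a function $f$. With any requested confidence, it returns a sampler for some $P\in\mathcal P$ that maximizes $\mathbb E[z\,\mathcal T_Pf(s)]$ up to a requested tolerance $\delta$. This is agnostic cost-sensitive learning of a single transition.

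## 4 Our Method

### 4.1 Value Function Learning

The inconsistency on the data is $\mathcal L(\theta)=\mathbb E_q[(\bar G-V_\theta)^2]$. Differentiating the Bellman equation gives
$$-\tfrac12\nabla\mathcal L(\theta)=\mathbb E_q\big[(\bar G-V_\theta)\,(I-\gamma P_\theta)^{-1}\psi_{V_\theta}\big].$$
This is the exact gradient of Chen et al. (2025), with $q$ in place of $\rho_0$. Their surrogate omits the resolvent:
$$\mathcal G(\theta)=\mathbb E_q\big[(\bar G-V_\theta)\,\psi_{V_\theta}\big]. \tag{3}$$
They estimate $\psi$ by a score function and $V_\theta$ by a critic, whereas we use rollouts.

The exact gradient can fail even on ideal data.

> **Proposition 4.1.** For every $\gamma\ge7/8$ there is a realizable switching class with six states and $m=d=2$ such that, for $q=\nu$ and $\zeta=0$, the loss $\mathcal L$ has a strict local minimum on $\Theta$ with value above $1/8$.

### 4.2 Theoretical Foundation

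**Assumption 4.2 (Realizability).** $P^\star\in\mathcal P$.

**Assumption 4.3 (Shift).** The density $w=dq/d\nu$ exists and satisfies $|w-1|\le\eta$.

All of our algorithms rest on one inequality.

> **Proposition 4.4.** Under Assumption 4.3 with $\eta\le1/2$, all bounded functions $f,g$ satisfy
> $$2\,\mathbb E_q\big[(\bar G-g)(\mathcal T^\star f-g)\big]\ \ge\ (1-2\eta^2)\|V^\star-g\|^2-\gamma\|V^\star-f\|^2-5\zeta^2. \tag{4}$$
> The only property of $\nu$ that is needed is (1).

A direct change of measure would lose a factor $1+O(\eta)$ at each step and would require $\eta=O(1/H)$. In (4) the shift enters at second order, which gives the scale $H^{-1/2}$.

### 4.3 Surrogate Gradient Theorem

**Algorithm 1: Surrogate training without transitions**

1. Choose any $\theta_1\in\Theta$ and set $\alpha=B/(2R\sqrt N)$.
2. For $k=1,\dots,N$:
   - Take a fresh example $(s_k,G_k)$.
   - Draw the outcome $\hat G_k$ of a $P_{\theta_k}$-rollout from $s_k$.
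   - Independently draw $\hat\psi_k$ at $(\theta_k,s_k)$.
   - Set $\theta_{k+1}=\mathrm{Proj}_\Theta\big(\theta_k+\alpha(G_k-\hat G_k)\hat\psi_k\big)$.
3. Return $\hat\theta=\theta_k$ for a uniformly random $k\in[N]$.

> **Theorem 4.5 (Surrogate Gradient Theorem).** Let $\mathcal P$ be affine, and let Assumptions 4.2 and 4.3 hold with $\eta\le1/(2\sqrt H)$. Then Algorithm 1 satisfies
> $$\mathbb E\|V_{\hat\theta}-V^\star\|^2\ \le\ \underbrace{\frac{8HBR}{\sqrt N}}_{\text{learning error}}+\underbrace{10H\zeta^2}_{\text{label bias}}.$$

For a switching class with unbiased labels, $\lceil128\,md^2H^2/\varepsilon^4\rceil$ iterations give mean squared error at most $\varepsilon^2$. Each iteration makes $O(H)$ simulator calls in expectation.

When the value function identifies the parameter, the dynamics are recovered as well.

> **Corollary 4.6 (Model learning error).** In Theorem 4.5, suppose also that for some $c_0,C>0$ and all $\theta\in\Theta$,
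> $$\|\mathcal T_\theta V^\star-V^\star\|\ge c_0\|\theta-\theta^\star\|\quad\text{and}\quad\gamma\nu P_\theta\le C\nu .$$
> Then $\mathbb E\|\hat\theta-\theta^\star\|^2\le(1+\sqrt C)^2c_0^{-2}\big(8HBR/\sqrt N+10H\zeta^2\big)$.

In a switching class, the total variation error at every state is at most $\frac12\sqrt d\,\|\hat\theta-\theta^\star\|$.

> **Remark.** Inequality (4) also describes the full VIPO direction when transitions are available. Let $\eta=\zeta=0$, and let the models have positive densities $p_\theta$ that are affine in $\theta$. Then $\langle\theta^\star-\theta,\nabla\log p_\theta\rangle=p^\star/p_\theta-1$. Together with (4), this gives, for every $\lambda\ge0$,
> $$\big\langle\theta^\star-\theta,\ \mathbb E\nabla\log p_\theta+2\lambda\,\mathcal G(\theta)\big\rangle\ \ge\ \mathbb E_\nu\,\chi^2(P^\star\|P_\theta)+\frac{\lambda}{H}\|V_\theta-V^\star\|^2 .$$
> In this setting the surrogate adds a drift toward the true model at every value-inconsistent parameter.

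### 4.4 General Model Classes

A value predictor can be learned without convexity.

> **Theorem 4.7 (Reduction to one step).** Let $\mathcal P$ have a one-step learner, and let Assumptions 4.2 and 4.3 hold with $\eta\le1/(2\sqrt H)$. For $\varepsilon,\beta\in(0,1)$, there is an algorithm whose output $f$ satisfies
> $$\|f-V^\star\|^2\le\varepsilon^2+10H\zeta^2$$
> with probability at least $1-\beta$. It calls the one-step learner $O(H^3\varepsilon^{-4}\log(2/\varepsilon))$ times, with tolerance $\varepsilon^2/(32H)$. Its other work is polynomial in $H$, $1/\varepsilon$ and $\log(1/\beta)$.

The output is the value of a time-varying mixture of models from $\mathcal P$. Each unbiased evaluation of it takes $O(H\log(2/\varepsilon))$ model steps, as does each request made by the one-step learner.

## 5 The Computational Threshold

We now consider realizable switching classes with unbiased labels and larger shifts. After training, a learner receives a fresh state $s\sim\nu$ and predicts $\hat v\in[-1,1]$. It has *error at most* $\varepsilon$ if $\mathbb E(\hat v-V^\star(s))^2\le\varepsilon^2$, with the expectation over all randomness.

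Its *cost* is the largest total number of examples and base-sampler calls that it can use, including for prediction. The samplers may be called at any state. The learner need not output a model.

### 5.1 Upper Bound

Grouping $L$ steps into one divides the horizon by about $L$. Products of models are not affine in $\theta$, but they lie in a larger affine class to which Theorem 4.5 applies.

> **Theorem 5.1.** Let $\eta\le1/3$, $\varepsilon\in(0,1)$ and $L_+=\max\{1,\lceil8\eta^2H\rceil\}$. Under Assumptions 4.2 and 4.3 with $\zeta=0$, every switching class can be learned to error $\varepsilon$ at cost
> $$O\big(H^3\,(md^3)^{L_+}\,\varepsilon^{-6}\big).$$

Besides sampling, each iteration performs one Euclidean projection onto an explicit polytope of dimension at most $2(md)^{L_+}$.

### 5.2 Lower Bound

> **Theorem 5.2.** Let $d\ge2$, $\eta\le1/3$ and $L_-=\lfloor\eta^2H/32\rfloor\ge1$. There is a family of instances, each a switching class with $d$ base kernels and $m\le H^2\ln d$ contexts, such that:
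>
> - Assumptions 4.2 and 4.3 hold;
> - the dynamics are deterministic, the rewards are $\pm1$, and the labels are outcomes of true rollouts;
> - the occupancy $\nu$ is the same in all instances.
>
> Any learner that accesses the base kernels only through their samplers, and has error at most $\eta/120$ on every instance, has cost at least
> $$\frac{\eta\,d^{L_-/2}}{640\,H\ln d}.$$

The environment runs a sequence of secret programs of $L_-$ steps each, and pays the output bit of each program as reward. Under $\nu$, states near the end of a program would reveal its last steps, and the learner could work backward.

However, about $H/L_-$ later programs also affect the value, and their sum fluctuates by about $\sqrt{H/L_-}$. A tilt of size $\sqrt{L_-/H}\asymp\eta$ can shift the mean of this sum enough to cancel the current program's bit. The tilt cannot be detected without learning the later programs, and these are concealed in the same way.

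The obstruction is computational. The true model is one of $d^m$ deterministic models, so exhaustive least squares needs only $O(m\ln d/\varepsilon^2)$ examples.

> **Corollary 5.3 (Threshold).** Let $\eta=\eta(H)\le1/3$ and $\zeta=0$. Cost polynomial in $(m,d,H,1/\varepsilon)$ is achievable on all realizable black-box switching classes if and only if $\eta=O(H^{-1/2})$. If $\eta^2H\ge512$, $d\ge H$, $m=\lfloor H^2\ln d\rfloor$ and $\varepsilon=\eta/120$, the optimal worst-case cost is $d^{\Theta(\eta^2H)}$.

### 5.3 Explicit Models

The exponent $1/2$ persists when the learner has the code of the simulators.

A *weak pseudorandom function in* $\mathsf{NC}^1$ is an efficiently samplable distribution over fan-in-two circuits $C:\{0,1\}^n\to\{0,1\}$ of depth $O(\log n)$ with the following property. No polynomial-time test distinguishes polynomially many pairs $(u,C(u))$, with $u$ uniform, from independently labelled pairs with non-negligible advantage. Such functions exist under the decisional Diffie–Hellman assumption (Naor & Reingold, 2004).

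> **Theorem 5.4.** Assume that weak pseudorandom functions exist in $\mathsf{NC}^1$. Fix a rational $a\in(0,1/2)$ and let $\eta=H^{-1/2+a}$. There are switching classes with $d=14400$, $m=O(H^2)$ and explicit $\mathrm{poly}(H)$-time base kernels for which no $\mathrm{poly}(H)$-time learner has error at most $\eta/120$ on all instances satisfying Assumptions 4.2 and 4.3 with $\zeta=0$.

## 6 Conclusion

This paper shows that value inconsistency can train a realizable affine model without any observed transition, provided the states are close to on-policy. The surrogate gradient has a global guarantee that the exact gradient lacks. Its tolerance of order $H^{-1/2}$ is the largest available to any polynomial-cost learner of black-box switching classes. Beyond that scale, efficient learning needs more information or more structure.

## Impact Statement

This work is theoretical and involves no data or deployed system.

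# Appendix

## A Proof of the Theorems

### Proof of Theorem 4.5

We follow the telescoping argument of Zinkevich (2003). Write $V_k=V_{\theta_k}$. Projection is nonexpansive and $|G_k-\hat G_k|\le2$, so
$$\|\theta_{k+1}-\theta^\star\|^2\le\|\theta_k-\theta^\star\|^2-2\alpha X_k+4\alpha^2R^2,\qquad X_k=(G_k-\hat G_k)\langle\theta^\star-\theta_k,\hat\psi_k\rangle .$$
Summing over $k$ gives
$$\frac1N\sum_{k=1}^N X_k\le\frac{B^2}{2\alpha N}+2\alpha R^2=\frac{2BR}{\sqrt N}.$$

Given $(\theta_k,s_k)$, the variables $G_k,\hat G_k,\hat\psi_k$ are independent. By (2) and $\mathcal T_{\theta_k}V_k=V_k$,
$$\mathbb E[X_k\mid\theta_k]=\mathbb E_q\big[(\bar G-V_k)(\mathcal T^\star V_k-V_k)\big].$$
Apply (4) with $f=g=V_k$. Since $1-\gamma-2\eta^2\ge1/(2H)$,
$$\mathbb E[X_k\mid\theta_k]\ge\frac{\|V^\star-V_k\|^2}{4H}-\frac52\zeta^2 .$$
Taking expectations and averaging over $k$ proves the bound. ∎

### Proof of Corollary 4.6

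Let $e=V^\star-V_\theta$. Then $V^\star-\mathcal T_\theta V^\star=e-\gamma P_\theta e$. Jensen's inequality gives $\|\gamma P_\theta e\|^2\le\gamma^2\,\nu P_\theta(e^2)\le C\|e\|^2$. Hence $c_0\|\theta-\theta^\star\|\le(1+\sqrt C)\|e\|$, and Theorem 4.5 finishes the proof. ∎

### Proof of Theorem 4.7

Put $\delta=\varepsilon^2/(32H)$, $K=\lceil2H\ln(2/\varepsilon^2)\rceil$ and $f_0=0$. We construct finite mixtures $M_1,\dots,M_K$ of models in $\mathcal P$ and set $f_k=\mathcal T_{M_k}f_{k-1}$. Running $M_k,\dots,M_1$ for one step each and returning $\sum_{\ell<k}(1-\gamma)\gamma^\ell r_\ell$ gives an unbiased estimate of $f_k(s)$ in $[-1,1]$.

**One layer.** We fit $M_k$ by the method of Frank & Wolfe (1956). Write $f=f_{k-1}$ and start from any $M\in\mathcal P$. With $g=\mathcal T_Mf$, define
$$\Delta(P)=\mathbb E_q\big[(\bar G-g)(\mathcal T_Pf-g)\big].$$
Repeat the following steps.

1. Call the one-step learner with $z=G-\hat g(s)$, where $\hat g(s)$ is an independent unbiased estimate of $g(s)$. It returns $P$ with $\Delta(P)\ge\Delta(P^\star)-\delta$.
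2. Estimate $\Delta(P)$ to within $\delta$. Products of conditionally independent estimates of the two factors are unbiased and bounded by $4$, so Hoeffding's inequality applies.
3. If the estimate is at most $2\delta$, stop and set $M_k=M$. Otherwise replace $M$ by $(1-\delta/4)M+(\delta/4)P$.

Suppose all calls and estimates succeed. At an update $\Delta(P)\ge\delta$, so $\mathbb E_q(\bar G-g)^2$ falls by at least $2(\delta/4)\delta-4(\delta/4)^2=\delta^2/4$. This quantity lies in $[0,4]$, so a layer has at most $16/\delta^2$ updates. We abort if it has more. This gives the stated number of calls, and a union bound makes the total failure probability at most $\beta$.

**Error recursion.** When a layer stops, $\Delta(P^\star)\le4\delta$. With $E_k=\|V^\star-f_k\|^2$, inequality (4) gives
$$\Big(1-\frac1{2H}\Big)E_k\le\Big(1-\frac1H\Big)E_{k-1}+8\delta+5\zeta^2 .$$
The corresponding recursion has fixed point $16H\delta+10H\zeta^2$ and contraction factor at most $1-1/(2H)$. Since $E_0\le1$,
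$$E_K\le e^{-K/(2H)}+16H\delta+10H\zeta^2\le\varepsilon^2+10H\zeta^2 .\qquad∎$$

### Proof of Theorem 5.1

Write $L=L_+$ and $\Gamma=\gamma^L$. We use the sequence form of von Stengel (1996).

**The lifted class.** Let $\mathcal Y$ be the polytope of nonnegative vectors $y$, indexed by words $u$ of length at most $L$ over $[m]\times[d]$, that satisfy
$$y(\emptyset)=1,\qquad\sum_{i=1}^dy\big(u,(c,i)\big)=y(u)\quad\text{for all }c\in[m]\text{ and }|u|<L .$$
At most $2(md)^L$ coordinates vary, each within $[0,1]$. The diameter is therefore at most $B=\sqrt2\,(md)^{L/2}$.

One step of the model $P_y$ consists of $L$ base steps, starting from the empty word. With current word $u$ and context $c$, it uses $P_i$ with probability $y(u,(c,i))/y(u)$ and appends $(c,i)$ to $u$. It returns the final state $s_L$ and the reward
$$\bar r=\frac{1-\gamma}{1-\Gamma}\sum_{\ell<L}\gamma^\ell r_\ell\in[-1,1].$$
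Its discount is $\Gamma$.

The choice probabilities along a path multiply to $y(u_L)$, where $u_L$ is the final word. Hence
$$\mathcal T_yf(s)=\mathbb E_{\mathrm{unif}}\big[d^L\,y(u_L)\,\big((1-\Gamma)\bar r+\Gamma f(s_L)\big)\big],$$
where $\mathbb E_{\mathrm{unif}}$ chooses every index uniformly. So the class is affine. One uniform block followed by a $P_y$-rollout gives $\hat\psi$ with $R=d^L$. The point $y^\star(u)=\prod_{(c,i)\in u}\theta^\star_{c,i}$ satisfies $\mathcal T_{y^\star}=(\mathcal T^\star)^L$, whose fixed point is $V^\star$.

**Applying Theorem 4.5.** Iterating (1) gives $\Gamma\nu(P^\star)^L\le\nu$. Since $8\eta^2\le1$,
$$1-\Gamma\ge1-e^{-8\eta^2}\ge4\eta^2 .$$
The proof of Theorem 4.5 therefore applies to the lifted class, with the same $\nu$ and with horizon $1/(1-\Gamma)\le H$. After $N=O(H^2(md^3)^L\varepsilon^{-4})$ iterations, the mean squared error is at most $\varepsilon^2/3$. Averaging $\lceil3/\varepsilon^2\rceil$ rollouts at the test state adds at most $\varepsilon^2/3$.

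A rollout makes $L/(1-\Gamma)\le L+H=O(H)$ base calls in expectation, so the expected cost is $O(NH)$. Abort and predict $0$ if the cost exceeds $3/\varepsilon^2$ times this bound. By Markov's inequality, this adds at most $\varepsilon^2/3$. ∎

### Proof of Theorem 5.2

Write $L=L_-$ and set
$$\Gamma=\gamma^L,\qquad J=\lfloor H/(2L)\rfloor,\qquad K_0=\lceil H\ln d\rceil,\qquad K=K_0+J+1 .$$
The hypotheses give $H\ge288$ and $\eta^2/64\le L/H\le\eta^2/32$. With Bernoulli's inequality, it follows that
$$J\ge15/\eta^2,\qquad\Gamma^i\ge\tfrac12\ \ (i\le J),\qquad\Gamma^4\ge0.98,\qquad K\le2H\ln d. \tag{5}$$

Steps 1 to 4 apply to any *keyed program*. This consists of a finite set $X$, permutations $\pi_{\ell,i}$ of $X$ for $0\le\ell<L$ and $i\in[d]$, a function $h:X\to\{\pm1\}$, and a distribution over keys $k\in[d]^L$. It computes
$$F_k=h\circ\pi_{L-1,k_{L-1}}\circ\dots\circ\pi_{0,k_0}.$$
We show that an accurate learner distinguishes pairs $(x,F_k(x))$ from independently labelled pairs. Step 5 chooses the program.

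**Step 1: The environment.** A state is
$$s=(t;\ \sigma_0,x_0;\ \dots;\ \sigma_K,x_K),\qquad 0\le t\le KL,\quad\sigma_i\in\{\pm1\},\quad x_i\in X.$$
Its context is $t$, so $m=KL+1\le H^2\ln d$.

For $t<KL$, write $t=(j-1)L+\ell$ with $0\le\ell<L$, and call $j$ the *stage*. The base kernel $P_i$ pays $\sigma_{j-1}h(x_{j-1})$, replaces $x_j$ by $\pi_{\ell,i}(x_j)$, and increments $t$. States with $t=KL$ are absorbing and pay $\sigma_Kh(x_K)$.

Draw independent keys $k^1,\dots,k^K$. At time $(j-1)L+\ell$, the environment uses the base kernel with index $k^j_\ell$. The base kernels themselves do not depend on the keys.

Initially $t=0$ and all other coordinates are uniform. Every step permutes these coordinates. So under $\nu$ they are uniform given $t$, and $\nu(t\ge t')=\gamma^{t'}$ for $t'\le KL$. In particular, $\nu$ depends on neither $h$ nor the keys.

For a state in stage $j$ and $i\ge j-1$, let $b_i$ be the reward that block $i$ pays along the true path. Thus:

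- $b_{j-1}=\sigma_{j-1}h(x_{j-1})$;
- $b_j$ is $\sigma_j$ times a sign determined by $h$, $t$, $x_j$ and $k^j$;
- $b_i=\sigma_iF_{k^i}(x_i)$ for $i>j$.

Because of the factors $\sigma_i$, these are independent uniform signs under $\nu(\cdot\mid t)$, for every $h$ and all keys.

Call a state *early* if $t<K_0L$. The other states have $\nu$-mass $\gamma^{K_0L}\le d^{-L}$. At an early state, summing the discounted rewards gives
$$V^\star(s)=A(s)+\beta_t\,(b_j+Z),\qquad Z=\sum_{i=1}^{K-j}\omega_i\,b_{j+i}, \tag{6}$$
where
$$A(s)=(1-\gamma^{jL-t})\,b_{j-1},\qquad\beta_t=\gamma^{jL-t}(1-\Gamma).$$
The weights are $\omega_i=\Gamma^i$ for $i<K-j$ and $\omega_{K-j}=\Gamma^{K-j}/(1-\Gamma)$. Note that $K-j>J$ and that $A$ involves no key. The right side of (6) is a convex combination of the bits, so it lies in $[-1,1]$ for any choice of them.

**Step 2: The tilt.** At an early state let $S=b_{j+1}+\dots+b_{j+J}$, with $\operatorname{sgn}0=0$. Let $\mathbb E'$ denote the average over independent uniform values of $b_{j+1},\dots,b_K$, with $t$, $b_{j-1}$ and $b_j$ fixed.

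Hölder's inequality and $\mathbb E'S^4\le3J^2$ give
$$\mathbb E'|S|\ge\frac{(\mathbb E'S^2)^{3/2}}{(\mathbb E'S^4)^{1/2}}\ge\sqrt{J/3}.$$
By symmetry and (5),
$$\frac1\kappa:=\mathbb E'[Z\operatorname{sgn}S]=\frac{\mathbb E'|S|}{J}\sum_{i=1}^J\Gamma^i\ \ge\ \frac12\sqrt{J/3}\ \ge\ \frac1\eta .$$
Define
$$w(s)=1-\kappa\,b_j\operatorname{sgn}S \tag{7}$$
at early states, and $w=1$ elsewhere. Then $|w-1|\le\eta$, and $w$ averages to $1$ over $\sigma_j$. So $q=w\nu$ is a probability distribution with the same law of $t$ as $\nu$.

We have $\mathbb E'Z=\mathbb E'\operatorname{sgn}S=0$, and therefore
$$\mathbb E'[w\,(b_j+Z)]=b_j-\kappa\,b_j\,\mathbb E'[Z\operatorname{sgn}S]=0 .$$
This gives the cancellation
$$\mathbb E'[w]=1,\qquad\mathbb E'[w\,V^\star]=A\qquad\text{for both values of }b_j. \tag{8}$$

An outcome $G$ is a sign with mean $V^\star(s)$. An example conditioned on being early can therefore be generated as follows. Draw $t$ from its conditional law. Draw all remaining coordinates except $\sigma_j$ uniformly. Then draw
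$$(\sigma_j,G)\in\{\pm1\}^2\quad\text{with probability}\quad\tfrac14\,w\,(1+G\,V^\star). \tag{9}$$

Suppose that in (6), (7) and (9) all bits $b_i$ with $i>j$ are replaced by fresh hidden uniform signs. By (8), the law of $(\sigma_j,G)$ becomes
$$\tfrac14\,(1+G\,A(s)). \tag{10}$$
Such an example depends on no key, *including the key $k^j$ of the current stage*.

**Step 3: An accurate learner passes a test.** Let a learner have cost $Q\ge1$ and error at most $\eta/120$ on every instance. We may assume $Q\le d^L/4$, since otherwise the claimed bound holds.

Draw $Q$ training examples and one test example $(s,G)$, all with states from $q$. Condition on all of them being early, which has probability at least $1-2Qd^{-L}\ge1/2$. Give the learner the training examples and $s$. From its prediction $\hat v$, form
$$\Xi=(G-A(s))\,(\hat v-A(s))\in[-4,4].$$

Let $U=V^\star-A$. We have $\beta_t\ge\Gamma(1-\Gamma)\ge\Gamma^2L/H$ and $J+1\ge H/(2L)$. Using $w\ge2/3$, independence of the bits under $\nu$, and (5),
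$$\mathbb EU^2\ \ge\ \frac23\cdot\frac{\Gamma^4L^2}{H^2}\cdot\frac{J+1}{4}\ \ge\ \frac{\Gamma^4L}{12H}\ \ge\ \Big(\frac{\eta}{30}\Big)^2 .$$
Passing from $\nu$ to $q$ multiplies the learner's mean squared error by at most $4/3$, and the conditioning by at most $2$. Hence $\mathbb E(\hat v-V^\star)^2\le(\eta/70)^2$. The learner does not see the test label, so Cauchy–Schwarz gives
$$\mathbb E\,\Xi=\mathbb EU^2+\mathbb E\big[U(\hat v-V^\star)\big]\ \ge\ \frac\eta{30}\Big(\frac\eta{30}-\frac\eta{70}\Big)\ \ge\ \frac{\eta^2}{1600}. \tag{11}$$

**Step 4: Removing the keys, last to first.** For $2\le p\le K+1$, let $\mathcal H_p$ be the experiment of Step 3 with one change. In each example, with stage $j$, every bit $b_i$ with $i>j$ and $i\ge p$ is replaced by $\sigma_iy$ for a fresh uniform sign $y$.

The experiment $\mathcal H_{K+1}$ is unchanged, so (11) holds in it. In $\mathcal H_2$ every example follows (10). There the test label has conditional mean $A(s)$ given $h$ and the learner's view, so $\mathbb E\,\Xi=0$.

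Fix $p\in\{2,\dots,K\}$. Suppose we are given $Q+1$ pairs $(x,y)$ with $x$ uniform in $X$. Either $y=F_k(x)$ in all pairs for one unknown random key, or all labels are independent uniform signs. Draw every key except $k^p$, and generate each example as follows, after drawing its time $t$.

- If its stage is $j\ge p$, use (10). This is correct in both $\mathcal H_{p+1}$ and $\mathcal H_p$, because in both all bits after $j$ are fresh.
- If its stage is $j<p$, take an unused pair and set $x_p=x$ and $b_p=\sigma_py$. Use the known keys for the blocks below $p$ and fresh signs for the blocks above $p$. Then apply (9).

Run the learner, answering each sampler call with one evaluation of $h$, and accept with probability $(\Xi+4)/8$. This reproduces $\mathcal H_{p+1}$ when $y=F_k(x)$, and $\mathcal H_p$ when the labels are independent.

Now choose $p$ uniformly at random. By (11) and telescoping, the resulting test distinguishes the two kinds of pairs with advantage at least
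$$\frac{\eta^2}{12800\,K}. \tag{12}$$
It uses $n_1\le2Q$ pairs and evaluates $h$ at most $n_2\le2Q(K+1)+Q$ times.

**Step 5: A random program.** Take $X=\mathbb Z_d^L$, and let $\pi_{\ell,i}$ add $i$ to coordinate $\ell$. Let the keys be uniform, and let $h$ be a uniformly random function. Then $F_k(x)=h(x+k)$. The family of instances consists of all choices of $h$ and the keys, and the learner sees $h$ only through the samplers.

We bound the advantage by the argument of Even & Mansour (1997). Run the test on independently labelled pairs $(x_a,y_a)$, and draw $k$ independently. If the $x_a$ are distinct, overwrite $h(x_a+k)$ by $y_a$ for every $a$. The new function is again uniform and independent of $k$ and the $x_a$, and the pairs now have the form $(x,F_k(x))$.

The runs with the old and new functions coincide unless a query of the first run equals some $x_a+k$. Since $k$ is independent of that run, this has probability at most $n_1n_2/d^L$. Including collisions among the $x_a$, the advantage is at most
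$$\frac{n_1n_2+n_1^2/2}{d^L}\le\frac{(4K+8)Q^2}{d^L}\le\frac{8KQ^2}{d^L}.$$
Comparison with (12) gives $Q\ge\eta\,d^{L/2}/(320K)$. The bound on $K$ in (5) completes the proof. ∎

### Proof of Corollary 5.3

If $\eta^2H$ is bounded, Theorem 5.1 gives polynomial cost. Otherwise $L_-$ is unbounded. Fix an $H$ for which $L_-/2$ exceeds the degree of a proposed polynomial, and let $d\to\infty$. Since $m\le H^2\ln d$, Theorem 5.2 rules that polynomial out.

In the stated parameter range, $m\le d^3$ and $\eta\ge d^{-1/2}$. Theorem 5.1 then gives cost $d^{O(\eta^2H)}$. Since $L_-\ge16$, Theorem 5.2 gives cost at least $d^{L_-/2-4}\ge d^{L_-/4}$. ∎

### Proof of Theorem 5.4

We construct a keyed program and apply Steps 1 to 4 above.

**The program.** Barrington (1989) proved the following. Given a fan-in-two circuit $C$ of depth $D$ and a five-cycle $\xi\in S_5$, one can efficiently construct a sequence of at most $4^D$ instructions. Each instruction selects one of two elements of $S_5$ according to one bit of the input $u$, and the selected elements multiply to $\xi^{C(u)}$.

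The five-cycles generate $A_5$. Concatenating a constant number of such sequences therefore gives the product $\tau^{C(u)}$, where $\tau=(12)(34)$. Insert identity instructions so that instruction $\ell$ reads bit $\ell\bmod n$. For the pseudorandom circuits, the length is at most a fixed polynomial $L_0(n)$.

Choose an integer $H=\mathrm{poly}(n)$ with $\eta\le1/3$ and $L=\lfloor H^{2a}/32\rfloor\ge\max\{L_0(n),n\}$. Pad the program to length $L$. Identify $[d]$ with $S_5\times S_5$, and set
$$X=\{0,1\}^n\times S_5,\qquad\pi_{\ell,(g_0,g_1)}(u,g)=\big(u,\ g_{u_{\ell\bmod n}}\,g\big),\qquad h(u,g)=\chi(g).$$
Here $\chi:S_5\to\{\pm1\}$ is any fixed function with $\chi(\tau g)=-\chi(g)$. One exists because $g\mapsto\tau g$ is an involution without fixed points.

The base kernels are now explicit and polynomial-time, and states have polynomial length. A key is the instruction sequence of a sampled circuit $C$, and
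$$F_k(u,g)=\chi(g)\,(-1)^{C(u)}.$$

**The reduction.** Map a challenge pair $(u,z)$ to $\big((u,g),\ \chi(g)(-1)^z\big)$ with $g$ uniform. Pairs labelled by $C$ become pairs labelled by $F_k$, and independently labelled pairs remain so.

A polynomial-time learner has $Q\le d^L/4$ for large $n$. The probabilities in (9) and the law of $t$ are efficiently computable rationals, because $\gamma$ is rational and $\kappa$ is given by binomial and geometric sums. The test of Step 4 can therefore be run in polynomial time with exponentially small sampling error. By (12), its advantage is at least $1/\mathrm{poly}(n)$, which contradicts pseudorandomness. ∎

## B Proof of Propositions

### Proof of Proposition 4.1

The states are $(k,\sigma)$ with $k\in\{0,1,2\}$ and $\sigma=\pm1$, and the chain starts at level $0$. Level $2$ is absorbing and pays $\sigma$. The other levels pay $0$.

At level $k<2$, both base kernels stay in place with probability $1-p_k$, where
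$$p_0=\frac{1-\gamma}{\gamma},\qquad p_1=\frac{7(1-\gamma)}{\gamma}\le1 .$$
Otherwise $P_1$ moves to $(k+1,\sigma)$ and $P_2$ moves to $(k+1,-\sigma)$. Level $0$ is one context, and levels $1$ and $2$ form the other. Let $x,y\in[-1,1]$ be the weight of $P_1$ minus the weight of $P_2$ in the two contexts. The environment has $x=y=1$.

The Bellman equations give
$$V_\theta(2,\sigma)=\sigma,\qquad V_\theta(1,\sigma)=\tfrac78\,y\sigma,\qquad V_\theta(0,\sigma)=\tfrac7{16}\,xy\sigma .$$
Levels $0$ and $1$ have occupancy $1/2$ and $1/16$. Therefore
$$\mathcal L(x,y)=\tfrac{49}{1024}\big[\,2(1-xy)^2+(1-y)^2\,\big].$$
For each $y<0$, this is uniquely minimized over $x$ at $x=-1$. The function $\mathcal L(-1,y)$ is uniquely minimized at $y=-1/3$. So $(-1,-1/3)$ is the unique minimizer on the relatively open set $\{y<0\}$, and its loss is $49/384>1/8$. ∎

### Proof of Proposition 4.4

Put $e=V^\star-g$ and $b=\mathcal T^\star f-g$. Since $V^\star=\mathcal T^\star V^\star$, we have $e-b=\gamma P^\star(V^\star-f)$. Jensen's inequality and (1) give
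$$\|e-b\|^2\le\gamma^2\,\nu P^\star\big((V^\star-f)^2\big)\le\gamma\|V^\star-f\|^2 .$$
Expanding the left side,
$$2\langle e,b\rangle\ge\|e\|^2+\|b\|^2-\gamma\|V^\star-f\|^2 .$$

Let $u=w(\bar G-g)$, so that the left side of (4) is $2\langle u,b\rangle$. Adding $2\langle u-e,b\rangle\ge-\|u-e\|^2-\|b\|^2$ cancels the term $\|b\|^2$:
$$2\langle u,b\rangle\ge\|e\|^2-\gamma\|V^\star-f\|^2-\|u-e\|^2 .$$
Finally, $u-e=(w-1)e+w(\bar G-V^\star)$. For $\eta\le1/2$ this gives
$$\|u-e\|^2\le2\eta^2\|e\|^2+2(1+\eta)^2\zeta^2\le2\eta^2\|e\|^2+5\zeta^2 .\qquad∎$$

## C Limitation

Theorem 4.5 needs an affine parameterization, so it does not cover the Gaussian neural models in the VIPO experiments. Theorem 4.7 covers any class, but assumes a one-step learner. The guarantees concern the behavior value. Recovering the dynamics requires further conditions, such as those of Corollary 4.6.

The lower bounds use noisy $\pm1$ outcomes and accuracy $\eta/120$. They make no claim about exact value labels, full reward sequences, queries to $V^\star$, or observed transitions. The constants in the exponents of Theorems 5.1 and 5.2 differ, and we do not claim that the dependence on $\varepsilon$ is optimal.
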